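# Long-horizon efficient frontier for the mean–variance model with a drawdown constraint

Claude

*Autonomous unpublished manuscript*

**Keywords:** Efficient frontier; Drawdown constraint; Incomplete market; Minimal entropy martingale measure; Fund separation

**Abstract.** An arbitrage-free market with finitely many states, a risk-free security and a nonzero risk premium is repeated independently $T$ times. An investor fixes the mean of discounted terminal wealth and keeps discounted wealth above a floor, which is either fixed or rises linearly with the running maximum. We ask how fast the minimal variance tends to zero. For a rising floor we find the exponential rate in every such market. Under an explicit condition, satisfied by all complete markets, we determine the variance up to a bounded factor for both kinds of floor. Incompleteness then costs a power of $T$, given by the hedging error of one variance swap. If the minimal entropy pricing kernel satisfies a lower bound, three funds attain the frontier up to a bounded factor, and two in general do not.

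## 1. Introduction

Alexander and Baptista [1] add a drawdown constraint to the one-period mean–variance model. They obtain separation into $K+2$ funds, where $K$ is the number of binding states. Yao, Lai, Ma and Zheng [2] show that in a complete market with finitely many states the resulting frontier is made of finitely many hyperbolic and straight pieces. What becomes of this frontier when the market is offered again and again?

Without the constraint, Li and Ng [3] solve the dynamic problem, and the minimal variance decays geometrically at a rate set by the Sharpe ratio. Korn and Trautmann [4] and Bielecki et al. [5] treat a fixed floor in complete continuous-time markets. Floors tied to the running maximum go back to Grossman and Zhou [6]. Cherny and Obłój [7] solve the corresponding long-run utility problem by the Azéma–Yor transform [8], assuming that the running maximum is continuous. That assumption fails in discrete time, where the Grossman–Zhou policy need not be optimal [9].

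The closest asymptotic results come from hypothesis testing, which is linked to hedging by Föllmer and Leukert [10] and to long-run arbitrage by Föllmer and Schachermayer [11]. For two simple hypotheses, Strassen [12] expands the logarithm of the optimal error into an entropy term, a Gaussian term and $-\frac12\log T$. Brandão et al. [13] find the first-order exponent against an adaptive adversary, which corresponds to an incomplete market. Forré [14] studies the first-order exponent for test supermartingales. A test, however, is not penalized for exceeding its target and has no rising floor. Both features change the answer here.

Our contributions, in the notation of Section 2, are the following.

(1) With a rising floor, the minimal variance decays at the exponential rate
$$R=\inf_{p\ge2}\Big(-\log\min_{k\in L}E|1-k|^p\Big),$$
where $L$ is the space of one-period gains (Theorem 1). This rate can be strictly below both the unconstrained rate and the minimal entropy $H$.

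(2) If the infimum is not attained, as in every complete market, then $R=H$ and, for both kinds of floor,
$$\sigma_T^2(u)\asymp T^{\kappa-1/2}\exp\big(-TH-\sqrt{TV}\,\Phi^{-1}(y)\big).$$
The target and the constraint enter only through $y$, and $\kappa\ge0$ measures incompleteness. The condition is also necessary for this formula to hold for all targets and floors (Theorem 2).

(3) Under a lower bound on the minimal entropy pricing kernel, we characterize the menus of funds that attain the frontier up to a bounded factor (Theorem 3).

For a complete market with a fixed floor, (2) is a quadratic-loss version of Strassen's expansion. The new content concerns incomplete markets and rising floors.

## 2. Symbols, concepts and the model

In each period one of the states $1,\dots,m$ occurs, with probabilities $P_j>0$, independently of the past. Let $r_f$ be the risk-free return. Let $L\subset\mathbb R^m$ be the span of the discounted excess returns $(r_i-r_f)/(1+r_f)$ of the securities. We assume throughout that there is no arbitrage, $L\cap\mathbb R^m_+=\{0\}$, and that $Ek\ne0$ for some $k\in L$. The market is *complete* if $\dim L=m-1$.

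A process is *self-financing* if its increment in each period is an element of $L$ chosen on the basis of the past. Fix $d<1<u$ and $0\le\alpha<1$. Discounted wealth $W$ is self-financing, starts at $W_0=1$, and must satisfy
$$W_t-d\ \ge\ \alpha\max_{i\le t}(W_i-d),\qquad 0\le t\le T. \tag{1}$$
The efficient frontier is
$$\sigma_T^2(u)=\min\{\operatorname{Var}W_T:\ EW_T=u,\ (1)\text{ holds}\}.$$
For $T=1$ and $\alpha=0$, (1) is the constraint of [1,2]. For $d=0$ it is the constraint of [6].

The function $k\mapsto Ee^{-k}$ is strictly convex and coercive on $L$. Let $g$ be its minimizer, which is nonzero, and put
$$H=-\log Ee^{-g}>0,\qquad q_j^*=P_je^{H-g_j}.$$
Write $E_*$ for expectation under $q^*$. The first-order condition gives $E_*k=0$ for all $k\in L$. In fact $q^*$ is the minimal entropy martingale measure and $H$ is its relative entropy [15].

Let $V=E_*g^2$ and $\mu=E_*g^3$. Decompose the variance swap $g^2-V$ orthogonally in $L^2(q^*)$:
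$$g^2-V=\pi+\rho,\qquad \pi\in L,\quad \rho\perp L,\qquad \kappa=\frac{E_*\rho^2}{8V}.$$
Then $E_*\rho=0$. The number $\kappa$ vanishes exactly when the swap is replicable, and so in every complete market. Finally, set
$$\Lambda(p)=-\log\min_{k\in L}E|1-k|^p,\qquad R=\inf_{p\ge2}\Lambda(p).$$
Without (1), the minimal variance is $(u-1)^2/(e^{T\Lambda(2)}-1)$ [3].

**Definition.** The market is *regular* if $\Lambda(p)>H$ for every $p\in[2,\infty)$.

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\langle z\rangle=1+|z|$. The relation $\asymp$ means that the ratio stays between two positive constants for large $T$. Constants $C$ may change from line to line.

**Lemma 1.** (i) *$\Lambda$ is continuous and positive, and $\Lambda(p)\to H$ as $p\to\infty$. Hence $0<R\le H$, and the market is regular exactly when the infimum $R$ is not attained. Moreover,*
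$$-\log E(1\mp g/p)^{\pm p}=H\pm\frac V{2p}+O(p^{-2}). \tag{2}$$
(ii) *The market is regular if for each $p\ge2$ some $k\in L$ satisfies $\min(g/p,1)\le k\le1$. This holds if the market is complete or if $\max_jg_j\le2$.*

**Proof.** (i) All minimizers lie in the compact set $\{k\in L:E|1-k|\le1\}$, which gives continuity. A small $k$ with $Ek>0$ gives positivity. Expanding $\log(1\mp g/p)$ gives (2), so $\liminf\Lambda(p)\ge H$. Hölder's inequality applied to $E_*(1-k)=1$ gives
$$\Lambda(p)\le(p-1)\log E_*e^{(H-g)/(p-1)}\to H.$$

(ii) For such a $k$ we have $0\le1-k\le(1-g/p)^+\le e^{-g/p}$, and the last inequality is strict where $g\neq0$. Hence $\Lambda(p)>H$. If $\max g\le2$, take $k=g/p$. In a complete market $L=\{k:E_*k=0\}$, and a convex combination of $\min(g/p,1)$ and $1$ lies in $L$. □

We now normalize the target to one. Put
$$X_t=\frac{W_t-d}{u-d},\quad M_t=\max_{i\le t}X_i,\quad x=\frac{1-d}{u-d},\quad \beta=\frac1{1-\alpha},\quad y=x^\beta.$$
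Let $J_T(x)$ be the minimum of $E(1-X_T)^2$ over self-financing $X$ with $X_0=x$ and $X_t\ge\alpha M_t$ for all $t$.

**Lemma 2.** *We have $\sigma_T^2(u)\ge(u-d)^2J_T(x)$. Let $u'=u+1/T$ and $x'=(1-d)/(u'-d)$. If $(u'-d)^2J_T(x')\le T^{-2}$, then $\sigma_T^2(u)\le(u'-d)^2J_T(x')$.*

**Proof.** The first claim is immediate. For the second, the optimizer satisfies $E(u'-W_T)^2\le T^{-2}$, so $EW_T\ge u$. Constraint (1) is convex and is satisfied by the constant process $1$. Mixing with this process lowers the mean to $u$ without raising the variance. □

Call a position $(X,M)$ *interior* if $\alpha M<X\le M<1$. Its Azéma–Yor coordinate [7,8] is
$$Y=\beta M^{\beta-1}(X-\alpha M)=M^\beta+\beta M^{\beta-1}(X-M).$$
Then $0<Y\le X^\beta\le X$, and $Y_0=y$.

**Lemma 3.** *From an interior position take the gain $h/(\beta M^{\beta-1})$, where $h\in L$ and $Y+h>0$. The new position satisfies $X'>\alpha M'$ and $Y'\ge Y+h$. If also $Y+h^+/M^{\beta-1}<1$, the new position is interior and $Y'\le Y+h^+/M^{\beta-1}$.*

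**Proof.** As a function of $X'$, with $M'=\max(M,X')$, the coordinate $Y'$ is increasing and convex. It equals $0$ at $\alpha M$, equals $Y$ at $X$, and equals $1$ at $1$. Its slope is $\beta M^{\beta-1}$ at $X$ and at most $\beta$ on $(-\infty,1]$. All the claims follow. □

## 3. The exponential rate of the efficient frontier

We first control the distance to the target while keeping it in a corridor. This section needs only the case $b=0$ of the next lemma.

**Lemma 4.** *Let $a>0$ and $b\ge0$ satisfy*
$$\Lambda(p)\ge R+b\theta^2\quad\text{whenever }0\le\theta\le1,\ \ 2\le p\le3+\tfrac ba(1-\theta)^2. \tag{3}$$
*For each $\varepsilon>0$ there is $C$ with the following property. For all $n\geq0$ and $w\ge1$, some self-financing $Z$ with $Z_0=e^{-w}$ satisfies $|Z_t|<1$ for all $t\le n$ and*
$$EZ_n^2\le C\exp\Big(-n(R-\varepsilon)-\frac{bnw}{w+an}\Big).$$

**Proof.** There are $C_0$ and gains $k_p\in L$, $p\ge2$, such that
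$$E|1-k_p|^p\le e^{-\Lambda(p)+\varepsilon/3},\qquad \big|\log|1-k_p|\big|\le C_0/p.$$
For large $p$ take $g/p$ and use Lemma 1. On the remaining compact interval, finitely many near-minimizers with no coordinate equal to $1$ suffice, by continuity.

For $w>0$ and a large constant $A$, define
$$f_n(w)=n(R-\varepsilon)+2w-\frac Aw+\frac{bnw}{w+an},\qquad\theta=\frac w{w+an}.$$
Concavity in $n$ gives $f_{n+1}(w)-f_n(w)\le R-\varepsilon+b\theta^2$.

When $n+1$ periods remain and $|Z|=e^{-w}$, move to $Z(1-k_p)$, where
$$p=f_n'(w)=2+A/w^2+\tfrac ba(1-\theta)^2.$$
Then $w$ changes by $\Delta=-\log|1-k_p|$. Since $pw\ge2\sqrt A$, we have $|\Delta|\le w/2$ once $A\ge C_0^2$. Hence $|Z|$ stays below $1$.

On $[w/2,\infty)$ we have $|f_n''|\le16A/w^3+2b/(a^2n)$. Using $A/w^2\le p$, we get
$$|f_n(w+\Delta)-f_n(w)-p\Delta|\le\frac{4C_0^2}{\sqrt A}+\frac{bC_0^2}{a^2n}\le\frac\varepsilon3$$
for $A$ large and $n\ge n_0$. Therefore
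$$Ee^{-f_n(w+\Delta)}\le e^{-f_n(w)-\Lambda(p)+2\varepsilon/3}.$$
If $w^2\ge A$, then (3) applies. Otherwise $\theta\le\sqrt A/(an)$, so $b\theta^2\le\varepsilon/3$ after increasing $n_0$. In both cases $Ee^{-f_n(w+\Delta)}\le e^{-f_{n+1}(w)}$.

Stop trading when $n_0$ periods remain. At that time $Z^2=e^{-2w}\le Ce^{-f_{n_0}(w)}$. Iteration proves the claim for $n\ge n_0$, and smaller $n$ are absorbed in $C$. □

Put $\eta=(1-\alpha)/2$, so that $1-\eta\ge\alpha(1+\eta)$. From an interior position with $1-X\le\eta/3$, we may apply Lemma 4 to $Z=(1-X)/\eta$. The drawdown constraint then holds automatically.

To reach this corridor we use small proportional bets and a negative-moment bound, as in testing by betting [14]. Write $H_p=-\log E(1+g/p)^{-p}$.

**Lemma 5.** *Let $p>3\max|g|/\eta$ and $\varepsilon>0$. There is $C$ such that from every interior position, with $n$ periods left, some feasible strategy has*
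$$E(1-X_n)^2\le C\,Y^{-p}e^{-n(\min(H_p,R)-\varepsilon)}.$$

**Proof.** Take the gain $(X_t-\alpha M_t)g/p$ until the first time $\tau$ at which $X_t\ge1-\eta/3$ or $t=n$. Each step is smaller than $\eta/3$, so the position stays interior. By Lemma 3, $Y_{t+1}\ge Y_t(1+g/p)$. Since $Y_t<1$ on $\{\tau\ge t\}$, Markov's inequality gives
$$P(\tau\ge t)\le Y^{-p}e^{-tH_p}.$$
After $\tau$ use Lemma 4 with $b=0$. The total loss is at most
$$C\sum_{t=0}^nY^{-p}e^{-tH_p}e^{-(n-t)(R-\varepsilon/2)},$$
which proves the claim. □

**Theorem 1.** *If $0<\alpha<1$, then*
$$\lim_{T\to\infty}-\frac1T\log\sigma_T^2(u)=R.$$
*If $\alpha=0$, all limit points of this sequence lie in $[R,\min(\Lambda(2),H)]$.*

**Proof.** Lemmas 2 and 5, together with $H_p\to H\ge R$, show that the lower limit is at least $R$.

For the converse, the definition of $\Lambda$ and homogeneity give, for every self-financing $X$ starting at $x$,
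$$E|1-X_T|^p\ge(1-x)^pe^{-T\Lambda(p)}. \tag{4}$$
Let $\alpha>0$ and let $X$ be feasible. Since $X$ is a nonnegative $q^*$-martingale, $X_{t+1}\le X_t/\min_jq_j^*$. Stop $X$ at the first time $\tau$ with $X_\tau\ge2/\alpha$, or at $T$ if there is none. Then $|1-X_\tau|\le C$. If $X_\tau\ge2/\alpha$, the constraint forces $X_T\ge2$. So in all cases
$$|1-X_\tau|^p\le C_p(1-X_T)^2\qquad(p\ge2).$$
Applying (4) to the stopped process gives a constant $c_p>0$ with
$$J_T(x)\ge c_pe^{-T\Lambda(p)}. \tag{5}$$
This proves the first assertion.

For $\alpha=0$, the bound $\Lambda(2)$ follows from (4). To obtain the bound $H$, let $S_T$ be the sum of the values of $g$ over the $T$ periods. Since $X_T\ge0$ and $E_*X_T=x$, the inequalities of Markov and Chebyshev show that for large $C$ the event
$$\{X_T\le(1+x)/2,\ S_T\ge-C\sqrt T\}$$
has $q^*$-probability bounded away from zero. The density of $P$ with respect to $q^*$ over $T$ periods is $e^{S_T-TH}$. Hence $J_T(x)\ge e^{-TH-O(\sqrt T)}$. □

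## 4. Characterization of the efficient frontier in regular markets

**Theorem 2.** *In a regular market, for all $d<1<u$ and $0\le\alpha<1$,*
$$\sigma_T^2(u)\asymp T^{\kappa-1/2}\exp\big(-TH-\sqrt{TV}\,\Phi^{-1}(y)\big),\qquad y=\Big(\frac{1-d}{u-d}\Big)^{1/(1-\alpha)}. \tag{6}$$
*In a market that is not regular, (6) fails whenever $\alpha>0$ and $y>1/2$.*

We prove the two bounds separately. In Sections 4.1 and 4.2 the market is regular, so $R=H$. Write
$$s_n=\sqrt{nV},\qquad \gamma=\kappa+\frac\mu{6V},\qquad c=\frac12-\gamma.$$

### 4.1. The upper bound

For real $z,k$ with $\langle z\rangle|k|\le1/4$, the equation $\Phi(z+\Delta)=\Phi(z)+\varphi(z)k$ has a solution, and
$$|\Delta|\le2|k|,\qquad \Delta=k+\frac z2k^2+\frac{2z^2+1}6k^3+O(\langle z\rangle^3k^4). \tag{7}$$
Indeed, the equation reads $\int_0^\Delta e^{-zt-t^2/2}dt=k$, and the integrand lies in $[1/2,2]$ for $|t|\le2|k|$. The expansion follows by differentiating $d\Delta/dk=e^{z\Delta+\Delta^2/2}$.

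For $\delta>0$ put $A=1/(40\delta^2)$, and now let
$$f_n(z)=s_nz+cz^2+\big(\tfrac12-\kappa\big)\log n-\frac{A|z|^3-B}{s_n}.$$
If $\delta$ is small, then $s_n/2\le f_n'\le3s_n/2$ on $|z|\le2\delta s_n$.

**Lemma 6.** *For every sufficiently small $\delta$ there are $B$ and $n_0$ with the following property. For $n\ge n_0$ and $|z|\le\delta s_n$, put*
$$\nu=f_n'(z),\qquad k=\frac g\nu+\frac z{\nu^2}\Big(g-\frac\pi2\Big),\qquad z'=\Phi^{-1}\big(\Phi(z)+\varphi(z)k\big). \tag{8}$$
*Then $Ee^{-f_n(z')}\le e^{-H-f_{n+1}(z)}$.*

**Proof.** Write $s=s_n$ and take $n_0$ so large that $\delta s\ge1$. Constants in this proof depend only on the market unless marked with $\delta$. We have $|k|\le C/s$ and $\langle z\rangle\le2\delta s$, so (7) applies. Let $\mathcal E$ denote any term of size $O(\langle z\rangle^3s^{-3})+O_\delta(\langle z\rangle s^{-3})$.

In the relevant range, $f_n''(z)=2c-6A|z|/s$ is $O_\delta(1)$ and has Lipschitz constant $6A/s$. Put $S=f_n(z')-f_n(z)-g$. From (7) and $g^2=V+\pi+\rho$,
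$$S=\frac z\nu\Big(\frac V2+g+\frac\rho2\Big)+\frac1{\nu^2}\Big[z^2g\Big(g-\frac\pi2\Big)+\frac{2z^2+1}6g^3+cg^2\Big]+\mathcal E.$$
For $n_0$ large, $S=O(\langle z\rangle/s)$. Also
$$E_*g\pi=\mu,\qquad \operatorname{Var}_*(g+\rho/2)=V+2\kappa V.$$
The cumulant expansion therefore gives
$$-\log E_*e^{-S}=E_*S-\tfrac12\operatorname{Var}_*S+\mathcal E=\frac{zV}{2\nu}+\frac V{\nu^2}\Big(cz^2+\frac12-\kappa\Big)+\mathcal E. \tag{9}$$

Now $\nu-s=2cz-3Az|z|/s$. Replacing $\nu^{-2}$ by $s^{-2}$ in (9) costs $O((1+A\delta)\langle z\rangle^3s^{-3})$. Moreover,
$$\frac{zV}{2\nu}=\frac{zV}{2s}-\frac{cVz^2}{s^2}+\frac{3AV|z|^3}{2s^3}+\frac{zV(\nu-s)^2}{2s^2\nu}.$$
Since $Az^2/s^2\le1/40$, the last term is at most $(8c^2+0.45A)V|z|^3/s^3$ in absolute value. Thus
$$-\log E_*e^{-S}\ge\frac{zV}{2s}+\frac{1/2-\kappa}n+\frac{(1.05AV-C(1+A\delta))|z|^3-C_\delta\langle z\rangle}{s^3}.$$
On the other hand, $V/(4s^3)\le s_n^{-1}-s_{n+1}^{-1}\le V/(2s^3)$, so
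$$f_{n+1}(z)-f_n(z)\le\frac{zV}{2s}+\frac{1/2-\kappa}n+\frac{AV|z|^3/2-BV/4+C\langle z\rangle}{s^3}.$$
For small $\delta$ we have $0.55AV>C(1+A\delta)$. For large $B$ it follows that $-\log E_*e^{-S}\ge f_{n+1}(z)-f_n(z)$. This is the claim, because $Ee^{-f_n(z')}=e^{-H-f_n(z)}E_*e^{-S}$. □

**Proposition 1.** *For large $T$, uniformly for $x$ in a compact subset of $(0,1)$,*
$$J_T(x)\le CT^{\kappa-1/2}\exp\big(-TH-s_T\Phi^{-1}(x^\beta)\big).$$

**Proof.** Choose $\delta$ small in terms of the market, $\alpha$ and the compact set. Let $z_t=\Phi^{-1}(Y_t)$. As long as $n=T-t-1\ge n_0$ and $|z_t|\le\delta s_n$, take the gain
$$\frac{\varphi(z_t)}{\beta M_t^{\beta-1}}\,k, \tag{10}$$
with $k$ from (8). Let $\tau$ be the first time at which one of these conditions fails. For large $T$ we have $\tau\ge1$.

Since $M_t^{\beta-1}\ge y$, and $\langle z_t\rangle|k|/y\le1/4$ for small $\delta$, Lemma 3 and (7) apply. They show that the position stays interior, that $z_{t+1}\ge z'$, and that $|z_{t+1}-z_t|\le1$. As $f_n$ is increasing in this range, Lemma 6 shows that
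$$U_t=\exp\big(-(T-t)H-f_{T-t}(z_t)\big)$$
is a supermartingale up to time $\tau$. The value $U_0$ has the required order. It therefore suffices to continue after $\tau$ with conditional loss at most $CU_\tau$.

Now write $n=T-\tau\ge n_0$. We have $|z_\tau|\le\delta s_n+1$. For bounded $n$ we simply stop trading, since the loss is at most $1$ and $U_\tau$ is bounded below. For large $n$ we have $z_\tau=\pm\delta s_n+O(1)$. Taking $|c|\delta\le0.005$, we obtain
$$\frac{f_n(z_\tau)}n=\pm V\delta+cV\delta^2-\frac{V\delta}{40}+o(1)\le(\pm1-0.02)V\delta+o(1), \tag{11}$$
where $o(1)$ is uniform as $n\to\infty$.

*Lower exit.* Here $-\log Y_\tau=n(V\delta^2/2+o(1))$. Apply Lemma 5 with $p=1/\delta$ and $\varepsilon=0.005V\delta$. By (2), for small $\delta$ the loss is at most
$$C\exp\big(-n(H-1.01V\delta+o(1))\big).$$
By (11) this is at most $CU_\tau$.

*Upper exit.* Put $a=V\delta^2/2$ and $b=1.98V\delta$. Then
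$$0<1-X_\tau\le1-Y_\tau\le e^{-n(a+o(1))}.$$
Regularity, continuity of $\Lambda$ and (2) give a constant $K$, independent of $\delta$, such that
$$\Lambda(p)\ge H+\frac{0.495V}{p+K}\qquad(p\ge2).$$
For $\theta$ and $p$ as in (3), and small $\delta$,
$$b\theta^2(p+K)\le b(3+K)+\frac{b^2}{16a}=b(3+K)+0.49005V\le0.495V.$$
So (3) holds. Lemma 4 with $\varepsilon=0.005V\delta$ bounds the loss by
$$C\exp\big(-n(H+0.985V\delta+o(1))\big).$$
By (11) this is again at most $CU_\tau$. □

### 4.2. The lower bound

The power $T^\kappa$ comes from martingale measures that react to the past. Let $\mathcal M$ be the compact set of probability vectors $q$ that annihilate $L$ and satisfy $q^*/2\le q\le2q^*$. Put
$$D_j(q)=g_j-\log(q_j/q_j^*),\qquad\Gamma=\max|g|+\log2,$$
so that $|D_j(q)|\le\Gamma$. Define
$$F_0(\ell)=(1-e^{-\ell})^+,\qquad F_{n+1}(\ell)=\max_{q\in\mathcal M}\sum_jq_jF_n(\ell+D_j(q)).$$
These functions are continuous and nondecreasing, with values in $[0,1]$.

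Given $T$ and $\ell_0=\ell$, choose at each time $t$ a maximizer $q$ for $F_{T-t}(\ell_t)$. Draw the next state $j$ from it and set $\ell_{t+1}=\ell_t+D_j(q)$. Call the resulting law $Q$. Under $Q$, all self-financing processes and the process $F_{T-t}(\ell_t)$ are martingales. Moreover,
$$dQ/dP=e^{\ell+TH-\ell_T}. \tag{12}$$

**Lemma 7.** *As $T\to\infty$, uniformly for bounded $\ell/s_T$,*
$$F_T(\ell)=\Phi\Big(\frac{\ell+\kappa\log T}{s_T}\Big)+O(1/s_T).$$

**Proof.** *Upper estimate.* For $X\ge0$ we have $F_0(\ell)\le X+e^\ell(1-X)^2$. Take the optimal process for $\alpha=0$ starting at $X_0=\Phi((\ell+\kappa\log T)/s_T)$. By (12) and Proposition 1,
$$F_T(\ell)\le X_0+e^{\ell+TH}E(1-X_T)^2\le X_0+CT^{-1/2}.$$

*Lower estimate.* Let $\psi(z)=(1+z^2)^{-2}$ and $h=B_1\varphi-\psi$. We have $\varphi''+z\varphi'+2\varphi=\varphi$, while $\psi''+z\psi'+2\psi\sim-2\psi$ at infinity. So we can fix $B_1$ such that
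$$h''+zh'+2h\ge\psi.$$
With $s=s_n$ and $z=\ell/s$, define
$$G_n(\ell)=\Phi(z)+\frac\gamma sz^2\varphi(z)+\frac{A_1}{s^2}h(z).$$

Put $\zeta=z/s$ if $|z|\le\sqrt s$, and $\zeta=0$ otherwise. For large $n$, the vector $q=q^*(1-\zeta\rho/2)$ belongs to $\mathcal M$. The bounded variable $\tilde D=D(q)-\kappa\log(1+1/n)$ has moments
$$\begin{aligned}
E_q\tilde D&=-\kappa V(\zeta^2+s^{-2})+O(|\zeta|^3+s^{-4}),\\
E_q\tilde D^2&=V-4\kappa V\zeta+O(\zeta^2+s^{-2}),\\
E_q\tilde D^3&=\mu+O(|\zeta|+s^{-2}).
\end{aligned}$$
Here we used $E_*\rho g=0$ and $E_*\rho g^2=E_*\rho^2=8\kappa V$.

Expand $E_qG_n(\ell+\tilde D)-G_{n+1}(\ell)$ by Taylor's formula in $\ell$ and $n$. Uniformly in $z$, the three terms of $G_n$ contribute, respectively,
$$\frac{(\kappa V+\mu/6)(z^2-1)\varphi}{s^3}+O\Big(\frac\psi{s^4}\Big),\qquad \frac{\gamma V(1-z^2)\varphi}{s^3}+O\Big(\frac\psi{s^4}\Big),$$
$$\frac{A_1V}{2s^4}(h''+zh'+2h)+A_1\,o\Big(\frac\psi{s^4}\Big).$$
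For the first two estimates, every polynomial multiple of $\varphi$ is $O(\psi)$, and $s^{-3}\le z^2s^{-4}$ where $|z|>\sqrt s$. For the third, use $|h^{(i)}|\le C\psi/\langle z\rangle^i$ for $i\le3$, together with $|\zeta|\le s^{-1/2}$ and $\zeta^2/\langle z\rangle\le s^{-3/2}$.

The terms of order $s^{-3}$ cancel by the definition of $\gamma$. Choosing $A_1$ and then $n_1$ large, we get
$$E_qG_n(\ell+\tilde D)\ge G_{n+1}(\ell)\qquad(n\ge n_1,\ \ell\in\mathbb R). \tag{13}$$

We may also arrange that $G_{n_1}<1$ everywhere. The arithmetic–geometric mean inequality gives
$$\frac{|\gamma|z^2\varphi}s\le1-\Phi+\frac{\gamma^2z^4\varphi^2}{4s^2(1-\Phi)}\le1-\Phi+\frac{C\psi}{s^2}.$$
Outside a fixed compact set $h\le-\psi/2$, so $G_n<1$ there if $A_1>2C$. On that compact set, $G_n<1$ for large $n$.

Furthermore, $G_{n_1}$ is negative near $-\infty$, and $1-G_{n_1}$ is of order $\ell^{-4}$ near $+\infty$. Hence $G_{n_1}(\ell)\le F_0(\ell+C)$ for some $C$. Since $F_{n_1}(\ell)\ge F_0(\ell-n_1\Gamma)$, there is $C_1$ such that
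$$F_n(\ell)\ge G_n(\ell+\kappa\log n-C_1)\qquad(\ell\in\mathbb R)$$
holds for $n=n_1$. By (13) it holds for all $n\ge n_1$. This gives the lower estimate. □

In discrete time, a jump above the running maximum earns more than the Azéma–Yor transform accounts for. The next proof shows that such jumps do not change the order of the variance.

**Proposition 2.** *For each $x\in(0,1)$ there is $c_0>0$ such that, for large $T$,*
$$J_T(x)\ge c_0T^{\kappa-1/2}\exp\big(-TH-s_T\Phi^{-1}(y)\big).$$

**Proof.** Let $z=\Phi^{-1}(y)$ and $\ell=s_Tz-\kappa\log T+\lambda$, where the constant $\lambda$ is chosen below. Under the associated measure $Q$, both
$$v_t=F_{T-t}(\ell_t+2\Gamma),\qquad N_t=v_t-F_{T-t}(\ell_t)$$
are nonnegative supermartingales. Since $v_t\ge F_{T-t-1}(\ell_t+\Gamma)\ge F_{T-t-1}(\ell_{t+1})$, we have
$$v_{t+1}-v_t\le N_{t+1}. \tag{14}$$
By Lemma 7, once $T$ is large in terms of $\lambda$,
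$$v_0\ge y+\frac{\lambda\varphi(z)-C}{s_T},\qquad N_0\le\frac C{s_T}, \tag{15}$$
with $C$ independent of $\lambda$.

Let $X$ be feasible, and put $\hat X=\min(X,1)$ and $\hat M=\min(M,1)$. Then $\hat X$ is a $Q$-supermartingale and $\hat X\ge\alpha\hat M$. With $\bar v_t=\max_{i\le t}v_i$, define
$$\Psi_t=\bar v_t^{\alpha}\Big[\hat X_t-\alpha\hat M_t\Big(1-\frac{v_t}{\bar v_t}\Big)\Big].$$
Let $\Psi^\circ_{t+1}$ be the same expression with $\hat X$ and $v$ taken at time $t+1$, but with $\hat M$ and $\bar v$ kept at time $t$. Its conditional expectation is at most $\Psi_t$.

If $v_{t+1}\le\bar v_t$, then $\Psi_{t+1}\le\Psi_{t+1}^\circ$. Otherwise, concavity of $v^\alpha$ and (14) give
$$\Psi_{t+1}-\Psi^\circ_{t+1}\le\alpha\bar v_t^{\alpha-1}(v_{t+1}-\bar v_t)(\hat X_{t+1}-\hat M_t)\le v_0^{\alpha-1}N_{t+1}(\hat M_{t+1}-\hat M_t).$$
Consequently $\Psi_t+v_0^{\alpha-1}(1-\hat M_t)N_t$ is a $Q$-supermartingale. The constraint and $\bar v_T\le1$ imply $\Psi_T\ge\hat X_Tv_T$. Therefore
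$$E_Q[\hat X_Tv_T]\le v_0^\alpha x+v_0^{\alpha-1}N_0. \tag{16}$$

On $\{\ell_T>0\}$ we have $N_T\ge\frac34e^{-\ell_T}$. Hence
$$\hat X_Tv_T\ge F_0(\ell_T)-|1-X_T|\mathbf 1_{\{\ell_T>0\}}\ge F_0(\ell_T)-e^{\ell_T}(1-X_T)^2-N_T.$$
Take expectations and use (12) and (16). Since $v_0^\alpha x=v_0^\alpha y^{1-\alpha}\le\alpha v_0+(1-\alpha)y$, we obtain
$$e^{\ell+TH}E(1-X_T)^2\ge(1-\alpha)(v_0-y)-(2+v_0^{\alpha-1})N_0.$$
By (15), for a large fixed $\lambda$ the right side is at least $1/s_T$ for all large $T$. Substituting the value of $\ell$ finishes the proof. □

**Proof of Theorem 2.** Combine Propositions 1 and 2 with Lemma 2. Replacing $u$ by $u+1/T$ changes $s_T\Phi^{-1}(y)$ only by $O(T^{-1/2})$, so (6) follows.

If the market is not regular and $\alpha>0$, then (5) bounds $e^{TH}\sigma_T^2(u)$ away from zero. This contradicts (6) when $y>1/2$. □

## 5. Fund separation and investment strategies

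A *menu* consists of the risk-free security and finitely many fixed one-period funds, whose amounts may be changed in every period. Their gains span a subspace $L'\subset L$. Write $\sigma_T^2(u;L')$ for the frontier of this menu, with value $\infty$ if the target is unattainable.

**Theorem 3.** *Suppose that $\max_jg_j\le2$, or equivalently that $q_j^*/P_j\ge e^{H-2}$ in every state. If $g\notin L'$, then $\sigma_T^2(u;L')/\sigma_T^2(u)$ grows at least exponentially. If $g\in L'$, then*
$$\frac{\sigma_T^2(u;L')}{\sigma_T^2(u)}\asymp T^{\operatorname{dist}(\pi,L')^2/(8V)},$$
*where distance is measured in $L^2(q^*)$. Thus the ratio is bounded if and only if $L'$ contains both $g$ and $\pi$.*

**Proof.** We may assume that $L'$ carries a risk premium, since otherwise the target is unattainable. If $g\notin L'$, strict convexity shows that the entropy $H'$ of the smaller market is less than $H$. By Theorem 1 its decay rate is at most $H'$, whereas the full market has rate $H$.

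If $g\in L'$, both markets have the same $g,q^*,H$ and $V$, and both are regular by Lemma 1. By Pythagoras, the index of the smaller market is $\kappa+\operatorname{dist}(\pi,L')^2/(8V)$. Apply Theorem 2 to each market. □

Under this hypothesis three funds suffice: the risk-free security, the exponential-utility fund $g$, and the best hedge $\pi$ of the variance swap on $g$. They do not depend on $u,d,\alpha$ or $T$. Formulas (8) and (10) give the holdings until the exit time $\tau$.

If the market is also complete, then $\pi=g^2-V$. This is proportional to $g$ only when $g$ takes two values. So the third fund is necessary whenever the pricing kernel takes at least three values.

## 6. Numerical examples

**Example 1.** Let $L$ be spanned by $(-1,0,1)$ and let $P$ be proportional to $(e^{-\lambda},2,e^\lambda)$, with $\lambda>0$. Then
$$g=\lambda(-1,0,1),\quad q^*=(\tfrac14,\tfrac12,\tfrac14),\quad e^H=\cosh^2\tfrac\lambda2,\quad V=\tfrac{\lambda^2}2,\quad\kappa=\tfrac{\lambda^2}{16}.$$
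The market is regular: take $k=\min(\lambda/p,1)(-1,0,1)$ in Lemma 1(ii). Hence every positive value of $\kappa$ occurs. Adding a security with gain $(1,-1,1)$ completes the market and divides the minimal variance by a factor of order $T^\kappa$.

Take $\lambda=\log2$ and $u=1.2$, so that $P=(1,4,4)/9$ and $\kappa\approx0.030$. Both floors in the table start at $0.8$.

| Constraint | Order of the minimal variance |
|---|---|
| None | $(4/5)^T$ |
| Fixed floor: $d=0.8$, $\alpha=0$ | $T^{\kappa-1/2}(8/9)^T$ |
| Rising floor: $d=0$, $\alpha=0.8$ | $T^{\kappa-1/2}(8/9)^Te^{b\sqrt T}$, with $b\approx0.122$ |

**Example 2.** Let $L$ be spanned by $(-1,1,11)$ and let $P=(0.001,0.998,0.001)$. Then
$$e^{-\Lambda(2)}=1-1.008^2/1.12=0.0928.$$
The gain $(\log32)(-1,1,11)$ shows that $e^{-H}<0.064$. For every $k\in L$ we have $1.1(1-k_2)-0.1(1-k_3)=1$. Hölder's inequality therefore gives
$$e^{-\Lambda(3)}\ge\Big(\frac{1.1^{3/2}}{\sqrt{0.998}}+\frac{0.1^{3/2}}{\sqrt{0.001}}\Big)^{-2}>0.21.$$
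Thus $R\le\Lambda(3)<\Lambda(2)<H$. With a rising floor, the decay rate in this market is neither the unconstrained rate nor the entropy rate.

## 7. Conclusion

With a rising floor, the exponential rate of the efficient frontier is the smallest of the one-period $L^p$ hedging rates over $p\ge2$. In regular markets, the target and the floor affect the frontier, up to a bounded factor, only through $y$. Incompleteness contributes the factor $T^\kappa$.

Two questions remain open for markets that are not regular. One is the exact rate for a fixed floor when $R<\min(\Lambda(2),H)$. The other is the size of the subexponential factors.
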